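# Reaching the Expert through Natural Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) is commonly analyzed through regret bounds and implemented with natural gradient steps. However, the Fisher matrix moves with the learner's state distribution, and the regret analysis does not survive this. In this paper, we determine when natural gradient imitation reaches the expert. For Gaussian and softmax policies with linear features, we show that exactly one smooth divergence works, up to scale: the reverse KL divergence. With any other, there is a realizable problem on which the exact iteration never converges and every iterate is almost as bad as possible. With the reverse KL divergence, the last iterate approaches the expert even under misspecification and gradient noise, without assumptions on state coverage, conditioning, or stability. For horizon $H$, on-policy error $\epsilon$, and total step size $\tau$, its normalized performance gap is at most of order $\sqrt{H\epsilon}+LH^2\epsilon+e^{-\tau/(2LH)}$, where $L$ is logarithmic. Finally, we show that all three terms are necessary.

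## 1 INTRODUCTION

Imitation learning (IL) can shorten the early, expensive stage of reinforcement learning (RL). In online IL, the learner runs its own policy and queries an expert at the states it visits (Ross et al., 2011). Cheng et al. (2018) cast this process as mirror descent and proposed LOKI, which imitates for a random number of iterations and then switches to policy gradients. Their guarantee rests on a regret bound. The random switching time turns that bound on an average into a statement about one policy.

LOKI is implemented with the natural gradient, so its regularizer is rebuilt from the Fisher matrix in every iteration. The regret argument, however, needs a fixed regularizer. An adversary could exploit the change, but in IL the change is not arbitrary: one policy determines the states, the loss, and the Fisher matrix. Does natural gradient imitation reach the expert?

In this paper, we show that the answer depends on the imitation loss. Every smooth divergence other than the reverse KL divergence can fail, even with a realizable expert, exact gradients, and arbitrarily small steps. No switching time repairs this. By contrast, the reverse KL divergence succeeds at the last iterate, so the switching time need not be random. The reason is that errors are repaired in the order in which a trajectory meets them. This argument needs only errors measured on the learner's own states, whereas previous analyses of natural gradients assume that errors transfer to another state distribution, and previous last-iterate guarantees in IL assume a stability condition. Matching lower bounds give the exact dependence on the horizon. Table 1 summarizes the results.

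**Table 1: Comparison of Imitation Updates**

| Update | Guarantee |
|---|---|
| Fixed regularizer, convex loss (Cheng et al., 2018) | On average over iterations |
| Natural gradient, any divergence but reverse KL (Section 3) | Can fail at every iteration |
| Natural gradient, reverse KL (Section 4) | At the last iterate |
| Damped refitting, forward KL (Section 4) | At the last iterate |

## 2 PROBLEM DEFINITION

We consider $\gamma$-discounted problems with accumulated cost $J(\pi)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tc(s_t,a_t)]$ and horizon $H=1/(1-\gamma)$. We write $d_\pi$ for the normalized discounted state distribution, $Q_\pi$ and $A_\pi$ for the Q-function and the (dis)advantage function, and $\pi^*$ for a possibly suboptimal expert. The *normalized gap* of $\pi$ is $(J(\pi)-J(\pi^*))/H$. It is at most one when costs lie in $[0,1]$.

**Lemma 1** (Kakade and Langford, 2002). *$J(\pi)-J(\pi^*)=H\,\mathbb E_{d_\pi}\mathbb E_\pi[A_{\pi^*}]$.*

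For $z\in\mathbb R^q$, let $p_z$ be either the Gaussian $\mathcal N(z,I)$ or the softmax distribution on $q+1$ actions with logits $(z,0)$. Both are exponential families. We denote the log-partition function by $\psi$ and set $G(z)=\nabla^2\psi(z)\succ0$. The learner plays $\pi_\theta(\cdot|s)=p_{\Phi(s)\theta}$, where $\Phi(s)$ is a feature matrix and $\theta$ lies in a closed convex set $\Theta$. The expert plays $p_{z^*(s)}$. It is *realizable* if $z^*=\Phi\theta^*$ for some $\theta^*\in\Theta$.

A *divergence* is a function $D(z^*,z)\ge0$ that vanishes exactly when $z=z^*$ and is continuously differentiable in $z$. Examples are the forward KL, $\mathrm{KL}(p_{z^*}\|p_z)$, and the reverse KL, $\mathrm{KL}(p_z\|p_{z^*})$. They coincide for Gaussians and differ for softmax policies.

Let $\pi_n=\pi_{\theta_n}$. The per-round cost and the Fisher matrix are
$$l_n(\theta)=\mathbb E_{d_{\pi_n}}[D(z^*,\Phi\theta)],\qquad F(\theta)=\mathbb E_{d_{\pi_\theta}}[\Phi^\top G(\Phi\theta)\Phi].$$
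We assume that $F_n=F(\theta_n)$ is finite and positive definite and that $l_n$ can be differentiated under the expectation. Given an estimate $g_n$ of $\nabla l_n(\theta_n)$, *natural gradient imitation* performs
$$\theta_{n+1}=\arg\min_{\theta\in\Theta}\ \langle g_n,\theta\rangle+\frac1{2\eta_n}\|\theta-\theta_n\|_{F_n}^2.\tag{1}$$
This is mirror descent with regularizer $R_n(\theta)=\frac12\theta^\top F_n\theta$.

## 3 THE CHOICE OF DIVERGENCE

We begin with the most favorable case, in which the expert is realizable and $g_n=\nabla l_n(\theta_n)$. The proofs are in Appendix A.

### 3.1 A DICHOTOMY

**Theorem 1.** *Fix either policy family, any $q\ge1$, and a divergence $D$.*

1. *Suppose $D$ is $\beta$ times the reverse KL. Then in every realizable problem, exact steps with $\eta_n\le1/\beta$ satisfy $\theta_{n+1}-\theta^*=(1-\beta\eta_n)(\theta_n-\theta^*)$.*

2. *Suppose $D$ is not a multiple of the reverse KL, and let $\delta,\bar\eta>0$. There are a realizable problem with finitely many states, costs in $[0,1]$, and $\Theta\subset\mathbb R^3$, and a set $\mathcal K\subset\Theta$ with nonempty interior, with the following property. For every $\theta_1\in\mathcal K$ and all step sizes $\eta_n\in(0,\bar\eta]$, every iterate has normalized gap at least $1-\delta$. If $\sum_n\eta_n=\infty$, the iterates do not converge.*

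A natural gradient step regresses the per-state directions $G^{-1}\nabla_zD$ on the features. For the reverse KL these directions equal $\Phi(\theta-\theta^*)$, so the regression is exact under every state distribution. For any other divergence they are nonlinear, and suitable features turn even a slight nonlinearity into a sideways step. Our construction first observes the learner's actions and then presents features that make it circle the expert.

### 3.2 CONSEQUENCE FOR LOKI

LOKI uses the forward KL. Theorem 1 of Cheng et al. (2018) assumes that $l_n$ is $\sigma$-strongly convex relative to $R_n$, that gradients are bounded, and that $C_{\pi^*}$ times the surrogate loss bounds $\mathbb E_\pi[A_{\pi^*}]$ at every state. It takes $\eta_n=n^d/(\hat\sigma\sum_{m\le n}m^d)$ with $\hat\sigma\le\sigma$ and a random switching time $K\le N_M$. It concludes that
$$\mathbb E[J(\pi_K)]\le J(\pi^*)+HC_{\pi^*}\big(\epsilon^w_{\rm class}+O(2^{-d})+o_{N_M}(1)\big),\tag{2}$$
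where $\epsilon^w_{\rm class}$ bounds the average loss of the best fixed policy.

**Corollary 1.** *There is a problem with two actions and the forward KL imitation gradient on which update (1) meets all these assumptions and (2) fails.*

The gap is in their Lemma 4, which cancels a Bregman divergence of $R_n$ against one of $R_{n+1}$. That step is valid when the regularizer is fixed.

## 4 LAST-ITERATE IMITATION

Part 1 of Theorem 1 does not yet give a useful guarantee. Once there are errors, a step that is accurate on the visited states can badly damage the policy elsewhere, and the learner may visit those states later. We now bound this effect for a family of updates that includes (1) with the reverse KL. The proofs are in Appendix B.

### 4.1 ALGORITHM: DAMPED REFITTING

Here the policies can come from any class. We only require that they have densities with respect to a common measure on actions, and that the learner's densities are positive.

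In iteration $n$, *damped refitting* runs $\pi_n$, fits a target policy $\hat\pi_n$ to the expert on the visited states, and moves toward the target so that
$$\pi_{n+1}(a|s)\ge\pi_n(a|s)^{1-\eta_n}\,\hat\pi_n(a|s)^{\eta_n}\quad\text{for all }s,a.\tag{3}$$
Averaging natural parameters satisfies (3), because $\psi$ is convex. Mixing the two policies satisfies it by the AM–GM inequality. The case $\eta_n=1$ retrains on the latest batch and discards all earlier data.

### 4.2 ANALYSIS

**Theorem 2.** *Let (3) hold with deterministic $\eta_n\in(0,1]$ and possibly random targets. Let $0<\epsilon\le1/e$, and suppose that for all $n$ and $s$,*
$$\mathbb E\big[\mathbb E_{d_{\pi_n}}\mathrm{KL}(\pi^*\|\hat\pi_n)\big]\le\epsilon,\qquad\mathrm{KL}(\pi^*(\cdot|s)\|\pi_n(\cdot|s))\le B.$$
*Define*
$$L=\log\frac{B+1}\epsilon,\qquad\tau=\sum_{n<N}\eta_n,\qquad\Delta=LH^2\epsilon+e^{-\tau/(2LH)}.$$
*For an absolute constant $C$, the expected normalized gap of $\pi_N$ is at most*

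- *(a) $C(\sqrt{H\epsilon}+\Delta)$, if costs lie in $[0,1]$;*
- *(b) $C\mu(\sqrt\epsilon+\Delta)$, if $|Q_{\pi^*}(s,a)-Q_{\pi^*}(s,a')|\le\mu$ for all $s,a,a'$.*

The initial policy is arbitrary subject to the bound $B$, and it may rarely reach the expert's states. The targets can be very poor off the learner's distribution, since $B$ enters only through a logarithm. The term $\mu\sqrt\epsilon$ is what a no-regret method with average loss $\epsilon$ obtains from Lemma 1 and Pinsker's inequality. Thus for small $\epsilon$ and large $\tau$, the last iterate matches the usual average guarantee.

To apply Theorem 2 to (1), let $\|f\|_\theta^2=\mathbb E_{d_{\pi_\theta}}[f^\top G(\Phi\theta)f]$. Let $\rho$ satisfy $G(z)\preceq\rho\,G(\Phi(s)\theta)$ for all $z$, $s$, and $\theta\in\Theta$. For Gaussians, $\rho=1$. For softmax policies with action probabilities at least $p_{\min}$, we can take $\rho=1/(2p_{\min})$.

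**Corollary 2.** *Run (1) with the reverse KL and deterministic $\eta_n\in(0,1]$. Suppose that*

- *for each $\theta\in\Theta$, some $\theta^\circ\in\Theta$ has $\|\Phi\theta^\circ-z^*\|_\theta^2\le\epsilon_{\rm class}$;*
- *$\mathbb E\|g_n-\nabla l_n(\theta_n)\|^2_{F_n^{-1}}\le\epsilon_{\rm grad}$ for all $n$;*
- *$\mathrm{KL}(\pi^*\|\pi_\theta)\le B$ at every state, for all $\theta\in\Theta$.*

*Then the bounds of Theorem 2 hold for every $\epsilon\in(0,1/e]$ with $\epsilon\ge\rho(4\epsilon_{\rm class}+\epsilon_{\rm grad})$.*

No condition number appears, and $\theta^\circ$ may depend on the state distribution. With a constant step $\eta$, the exponential term falls below $\epsilon$ after $2LH\log(1/\epsilon)/\eta$ iterations. LOKI with the reverse KL can therefore switch to RL at that fixed time.

Theorem 2 also repairs the forward KL. For that loss, the natural gradient is the Newton direction of $l_n$. If the learner instead minimizes $l_n$ and moves a fraction $\eta_n$ toward the minimizer, Theorem 2 applies directly, without the factor $\rho$.

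### 4.3 LOWER BOUNDS

**Theorem 3.** *There are absolute constants $c_0,C_0,H_0>0$ such that the following holds. Let $H\ge H_0$, $\epsilon\le H^{-2}$, $B\ge1/\epsilon$, and $L\le H$. Fix any $N$ and any steps $\eta_n\in(0,\frac12]$. For each of the quantities*
$$\sqrt{H\epsilon},\qquad\min\{1,LH^2\epsilon\},\qquad e^{-C_0\tau/(LH)},$$
*there is a run of (1) with Gaussian policies and costs in $[0,1]$ that meets the assumptions of Corollary 2, and in which the normalized gap of $\pi_N$ is at least $c_0$ times that quantity. For the third quantity, the gradients are exact.*

Hence Theorem 2(a) is tight in this range for every such schedule, up to constant factors and the constant in the exponent. The second term shows that imitation can collapse at $\epsilon\approx1/(LH^2)$, when $\sqrt{H\epsilon}$ is still small.

The third term matters for the choice of step sizes. Steps $\eta_n=\min\{\frac12,\frac{d+1}n\}$, which decay like those of LOKI, give $\tau\le(d+1)(1+\log N)$. The gap can then remain constant until $\log N$ is of order $LH/(d+1)$. Constant steps need only a number of iterations nearly linear in $H$.

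## 5 RELATED WORK

Natural gradient updates for online IL were used by Sun et al. (2017) and Cheng et al. (2018), building on the reduction of Ross et al. (2011). The telescoping problem in Section 3.2 is of the kind that Reddi et al. (2018) found in the analysis of Adam. There, an adversary can choose the losses directly. Here, the losses and the metric must both arise from one fixed problem with a realizable expert. Czarnecki et al. (2019) showed that on-policy distillation need not follow a gradient field and can cycle once rewards are added. Our example uses imitation alone. The identity behind part 1 of Theorem 1 is standard for exponential families (see Khan and Rue, 2023). Our contribution there is the converse.

Last-iterate and dynamic regret guarantees for online IL were given by Cheng and Boots (2018) and Lee et al. (2018, 2019). They require the sensitivity of the state distribution to be smaller than the curvature of the loss. Analyses of natural policy gradient with linear features in RL use transfer errors, relative condition numbers, or concentrability coefficients (Agarwal et al., 2021; Yuan et al., 2023). Theorem 2 needs neither kind of assumption, although it bounds performance and does not assert that the parameters converge.

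Policy mixing goes back to Kakade and Langford (2002). SEARN (Daumé III et al., 2009) and SMILe (Ross and Bagnell, 2010) use it for imitation, starting at the expert and taking steps that shrink with the horizon. The idea of repairing one time step after another comes from forward training (Ross and Bagnell, 2010), which freezes a separate policy for each step. In our setting nothing is frozen, and every update can damage every state. Stopping arguments for likelihood ratios also appear in the analysis of behavior cloning by Foster et al. (2024).

Recently, Liu et al. (2026) studied the statistical limits of reverse-KL distillation. Strauss et al. (2026) showed that, under gradient-based training, the forward KL raises initially unlikely actions faster than the reverse KL. This agrees with the factor $\rho$ in Corollary 2. Zucchet and Linderman (2026) note that $f$-divergences behave alike near a realizable teacher. Theorem 1 shows that this local agreement does not carry over to global convergence.

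## 6 CONCLUSION

With linear features, natural gradient imitation reaches every realizable expert if and only if its divergence is a multiple of the reverse KL. In that case the last iterate tolerates on-policy errors, at a rate that we determine. Two questions remain open. Our lower bound for the term $LH^2\epsilon$ uses inexact gradients, and we do not know whether misspecification alone can produce it. Also, while Theorem 2 covers any policy class, we connect it to natural gradient steps only for linear features.

## A Proof of Section 3

### A.1 Proof of Theorem 1

Since $\mathrm{KL}(p_z\|p_{z^*})=\psi(z^*)-\psi(z)-\langle\nabla\psi(z),z^*-z\rangle$, we have
$$\nabla_z\mathrm{KL}(p_z\|p_{z^*})=G(z)(z-z^*).\tag{4}$$
In part 1 this gives $g_n=\beta F_n(\theta_n-\theta^*)$. The unconstrained step is a convex combination of $\theta_n$ and $\theta^*$, so it lies in $\Theta$ and solves (1). We prove part 2 in four steps.

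**Three pairs of parameters.** Let $u(z^*,z)=G(z)^{-1}\nabla_zD(z^*,z)$. For pairs $(z_i^*,z_i)$, write $u_i=u(z_i^*,z_i)$. We claim that there are two pairs for which the stacked vectors
$$(z_1-z_1^*,\ z_2-z_2^*)\quad\text{and}\quad(u_1,\ u_2)\tag{5}$$
are linearly independent. Otherwise, comparing any two pairs with $z_i\ne z_i^*$ shows that $u(z^*,z)=\beta(z-z^*)$ for a single constant $\beta$. By (4) and $D(z^*,z^*)=0$, the divergence would be $\beta$ times the reverse KL.

Fix two such pairs, and a third with $z_3=z_3^*\ne0$. Since $D(z_3^*,\cdot)$ is minimized at $z_3$, we have $u_3=0$.

**A trapping region.** Write $\theta=(x,y)\in\mathbb R^2\times\mathbb R$. Let $\theta^*=(0,0,1)$, and let $\Theta$ be the ball of radius 2 about the origin. Let $\mathcal K\subset\Theta$ consist of the points within distance $\frac12$ of the circle $\{\|x\|=1,\ y=1\}$. On $\mathcal K$ we have $\frac12\le\|x\|\le\frac32$. Define
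$$P(\theta)=(x/\|x\|,1),\qquad v(\theta)=\frac1{\bar\eta}\Big(P(\theta)-\theta+\frac16(x^\perp,0)\Big),$$
where $x^\perp$ is $x$ rotated by a right angle.

Suppose a continuous field $\tilde v$ satisfies $\|\tilde v-v\|\le1/(24\bar\eta)$ on $\mathcal K$. For $\theta\in\mathcal K$ and $t=\eta/\bar\eta\in(0,1]$,
$$\|\theta+\eta\tilde v(\theta)-P(\theta)\|\le\frac{1-t}2+t\Big(\frac14+\frac1{24}\Big)\le\frac12.$$
So steps along $\tilde v$ never leave $\mathcal K$. The component of $\tilde v$ along $(x^\perp,0)$ is at least $1/(24\bar\eta)$, so $\tilde v$ has no zero in $\mathcal K$. If the iterates converged to $\theta_\infty$, then $\langle\tilde v(\theta_n),\tilde v(\theta_\infty)\rangle$ would eventually exceed a positive constant. This is impossible for bounded iterates when $\sum_n\eta_n=\infty$.

**Features that produce $v$.** For $\vartheta\in\mathcal K$, the vectors $\theta^*$, $\vartheta-\theta^*$, and $v(\vartheta)$ form a basis of $\mathbb R^3$. Indeed, the first lies on the third axis, and the other two have independent projections on the first two coordinates. Define $\Phi_i(\vartheta)\in\mathbb R^{q\times3}$ for $i=1,2,3$ by
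$$\Phi_i(\vartheta)\theta^*=z_i^*,\qquad\Phi_i(\vartheta)\vartheta=z_i,\qquad\Phi_i(\vartheta)v(\vartheta)=-u_i.\tag{6}$$
These matrices are continuous in $\vartheta$ and have no common nonzero null vector. To see this, expand such a vector in the basis. The third matrix forces the coefficient of $\theta^*$ to vanish, and (5) forces the other two to vanish.

With $\Phi_i=\Phi_i(\vartheta)$, put
$$\bar F(\theta,\vartheta)=\frac13\sum_i\Phi_i^\top G(\Phi_i\theta)\Phi_i,\qquad\bar g(\theta,\vartheta)=\frac13\sum_i\Phi_i^\top\nabla_zD(z_i^*,\Phi_i\theta).$$
Both are continuous on $\mathcal K\times\mathcal K$, and $\bar F\succ0$. By (6),
$$-\bar F(\theta,\theta)^{-1}\bar g(\theta,\theta)=v(\theta).\tag{7}$$

**The decision process.** Fix $\kappa>0$ and a large integer $T$, and set $\gamma=1-T^{-2}$. The first $3T$ steps are probes, $T$ for each coordinate of $\theta$. A probe of coordinate $j$ has $\Phi(s)\theta=(\kappa\theta^{(j)},0,\dots,0)$. It records whether the first action was chosen (softmax) or whether the first coordinate of the action was positive (Gaussian). The state stores the time and the three counts.

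Each recorded event has a probability that is continuous and strictly increasing in $\theta^{(j)}$. Let $\hat\theta^{(j)}\in[-2,2]$ be the value whose probability is closest to the observed frequency. By Hoeffding's inequality, $\hat\theta\to\theta$ in probability as $T\to\infty$, uniformly on $\Theta$. Let $\vartheta$ be a nearest point of $\mathcal K$ to $\hat\theta$. For $\theta\in\mathcal K$ we have $\|\vartheta-\theta\|\le2\|\hat\theta-\theta\|$.

After the probes, the process enters an absorbing state $(\hat\theta,i)$, with $i$ uniform in $\{1,2,3\}$. This state has features $\Phi_i(\vartheta)$. Its cost is one if $\|\hat\theta-\theta^*\|>\frac14$, and all other costs are zero. The expert is $\pi_{\theta^*}$.

The probes make $F$ positive definite on all of $\Theta$, but their total discounted weight $1-\gamma^{3T}$ tends to zero. By uniform continuity, the Fisher matrix and the imitation gradient at $\theta$ converge to $\bar F(\theta,\theta)$ and $\bar g(\theta,\theta)$, uniformly on $\mathcal K$. By (7) and compactness, for large $T$ the natural gradient direction is a continuous field within $1/(24\bar\eta)$ of $v$. The unconstrained steps therefore stay in $\mathcal K$ and solve (1).

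Finally, $\|\theta-\theta^*\|\ge\frac12$ on $\mathcal K$. Hence $J(\pi_\theta)/H\to1$ uniformly on $\mathcal K$, while $J(\pi^*)/H\to0$. ∎

### A.2 Proof of Corollary 1

For two actions and the forward KL, $u(0,z)=\sinh z$. Use the pairs $(0,\kappa)$, $(0,2\kappa)$, and $(\kappa,\kappa)$, with $\bar\eta=2$ and $\delta=\frac12$. Condition (5) holds because $\sinh2\kappa\ne2\sinh\kappa$.

By (6), all features are $O(\kappa)$, uniformly in $T$. For small $\kappa$, all logits over $\Theta$ lie in $[-1,1]$, where $\frac18\le G\le\frac14$. Therefore
$$\nabla^2l_n(\theta)=\mathbb E_{d_{\pi_n}}[\Phi^\top G(\Phi\theta)\Phi]\succeq\tfrac12F_n\quad\text{on }\Theta.$$
We can take $\sigma=\hat\sigma=\frac12$, so the prescribed steps are at most 2 for every $d$. Gradients and Bregman divergences are bounded by compactness.

Take the surrogate loss to be $\mathrm{KL}(\pi^*\|\pi)+\xi$ for a constant $\xi>0$, which leaves the iterates unchanged. By Pinsker's inequality,
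$$\mathbb E_\pi[A_{\pi^*}]\le H\sqrt{\mathrm{KL}}\le H(\mathrm{KL}+\xi)/\sqrt\xi.$$
Thus $C_{\pi^*}=H/\sqrt\xi$ is admissible, and $\epsilon^w_{\rm class}=\xi$. Choosing $\xi$ small, then $d$ large, then $N_M$ large makes the excess in (2) arbitrarily small. But every iterate has $J(\pi_n)\ge J(\pi^*)+H/2$. ∎

## B Proof of Section 4

### B.1 Proof of Theorem 2

We follow one expert trajectory through the last iterations of the algorithm. While the learner remains likely to reproduce its first $j-1$ actions, the on-policy error controls the targets at its $j$th state. After total step size $L$, the old error at that state has decayed, and we can proceed to the next state.

**Blocks of iterations.** Let $M=\lfloor\tau/(2L)\rfloor$. If $M=0$, then $\Delta\ge1/e$ and both bounds are trivial. Otherwise, since $\eta_n\le1\le L$, we can choose $N=n_0>n_1>\dots>n_M\ge1$ such that
$$L\le\sum_{k=n_{i+1}}^{n_i-1}\eta_k\le2L\qquad(0\le i<M).$$
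For $k<n$, let $w_{k,n}=\eta_k\prod_{i=k+1}^{n-1}(1-\eta_i)$. Then $w_{k,n}\le\eta_k$ and $\sum_{k<n}w_{k,n}\le1$.

Independently of the run, draw a length $\ell$ with $\Pr(\ell\ge j)=\gamma^{j-1}$ and an expert trajectory $(s_1,a_1,\dots,s_\ell,a_\ell)$. Then $\mathbb E\ell=H$. Under any policy $\pi$, the last state of such a trajectory has law $d_\pi$. Below, $\mathbb E$ includes the run, the length, and the trajectory.

Write $\epsilon_k(s)=\mathrm{KL}(\pi^*(\cdot|s)\|\hat\pi_k(\cdot|s))$. Let $\epsilon_{k,j}$ be its mean at the $j$th state visited by $\pi_k$, averaged over the run. By assumption,
$$\sum_{j\ge1}\gamma^{j-1}\epsilon_{k,j}\le H\epsilon.\tag{8}$$

**A potential.** Suppose $\ell\le M$, and put $t_j=n_{\ell-j+1}$, so that $t_1<\dots<t_{\ell+1}=N$. Define
$$u_{k,j}=\log\frac{\pi^*(a_j|s_j)}{\hat\pi_k(a_j|s_j)},\qquad y_j=e^{-L}\log^+\frac{\pi^*(a_j|s_j)}{\pi_{t_j}(a_j|s_j)}.$$
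Unrolling (3) from iteration $t_j$ gives, for $t_{j+1}\le n\le N$,
$$\log\frac{\pi^*(a_j|s_j)}{\pi_n(a_j|s_j)}\le y_j+\sum_{k=t_j}^{n-1}w_{k,n}u_{k,j}.\tag{9}$$
Let $\varphi(z)=z+e^{-z}-1$. This function is convex and nonnegative, with $\varphi(0)=0$ and $|z|\le1+\varphi(z)$. Set
$$Y(j)=\sum_{i\le j}y_i,\qquad Z_k(j)=\sum_{i\le j}\mathbf 1\{k\ge t_i\}u_{k,i},\qquad S(j)=Y(j)+\sum_{k<N}\eta_k\varphi(Z_k(j)).$$
Let $\Lambda_n(j)=\prod_{i\le j}\pi_n(a_i|s_i)/\pi^*(a_i|s_i)$. Summing (9) shows that, simultaneously for all $t_{j+1}\le n\le N$,
$$-\log\Lambda_n(j)\le Y(j)+\sum_{k<n}w_{k,n}Z_k(j)\le1+S(j).\tag{10}$$

Let $\zeta$ be the first $j\le\ell$ with $S(j)\ge1$, or $\infty$ if there is none. On $\{\zeta\ge j\}$, (10) gives $\Lambda_k(j-1)\ge e^{-2}$ for $t_j\le k\le N$. A change of measure then yields
$$\mathbb E\big[\mathbf 1\{\zeta\ge j\}\,\epsilon_k(s_j)\,\big|\,\ell\big]\le e^2\epsilon_{k,j}\qquad(t_j\le k<N).\tag{11}$$

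**The potential stays small.** Let $Y,Z_k,S$ denote the values at index $\min\{\zeta,\ell\}$, and set them to zero when $\ell>M$. Condition on the run, on $\ell$, and on the trajectory up to $s_j$. Then $u_{k,j}$ has mean $\epsilon_k(s_j)$, and $e^{-u_{k,j}}$ has mean at most one. Hence the $j$th increments of both $Z_k(\cdot)$ and $\varphi(Z_k(\cdot))$ have conditional mean at most $\mathbf 1\{k\ge t_j\}\epsilon_k(s_j)$.

Let $\omega_k=\Pr(\ell\le M,\ n_\ell\le k)$. Since $\ell$ is memoryless,
$$\Pr(j\le\ell\le M,\ t_j\le k)\le\gamma^{j-1}\omega_k.$$
Summing the stopped increments and using (11) and (8),
$$\max\{\mathbb EZ_k,\ \mathbb E\varphi(Z_k)\}\le e^2H\epsilon\,\omega_k.\tag{12}$$
By the choice of blocks, $\sum_{k<N}\eta_k\omega_k\le2L\,\mathbb E\ell=2LH$. Moreover, $\mathbb E_{\pi^*}\log^+(\pi^*/\pi)\le\mathrm{KL}(\pi^*\|\pi)+1$, so $\mathbb EY\le He^{-L}(B+1)=H\epsilon$. It follows that
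$$\mathbb ES\le H\epsilon+2e^2LH^2\epsilon\le16LH^2\epsilon.$$

Let $\mathcal G=\{\ell\le M,\ S<1\}$. By Markov's inequality,
$$\Pr(\mathcal G^c)\le\gamma^M+\mathbb ES=O(\Delta).$$
Put $\bar Z=\sum_{k<N}w_{k,N}Z_k$ and $W=Y+\bar Z$. On $\mathcal G$ we have $\zeta=\infty$, so (10) gives $\Lambda_N(\ell)\ge e^{-W}$.

**Part (a).** Let $P$ and $P^*$ be the laws of the random-length trajectory under $\pi_N$ and $\pi^*$. The normalized gap is a difference of means of $c(s_\ell,a_\ell)$, so it is at most $\mathrm{TV}(P,P^*)$.

The function $(1-e^{-z})_+$ is 1-Lipschitz. Its square is at most $2\varphi(z)$, as one sees by comparing derivatives for $z\ge0$. By convexity and (12), $\mathbb E\varphi(\bar Z)\le e^2H\epsilon$. Therefore
$$\mathbb E\,\mathrm{TV}(P,P^*)=\mathbb E(1-\Lambda_N(\ell))_+\le\Pr(\mathcal G^c)+\mathbb EY+\sqrt{2\,\mathbb E\varphi(\bar Z)}=O(\sqrt{H\epsilon}+\Delta).$$

**Part (b).** Let $\mathfrak h=\frac12\int(\sqrt{dP}-\sqrt{dP^*})^2$. Since $1-e^{-W/2}\le W/2$,
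$$\mathbb E\mathfrak h=\mathbb E\big[1-\sqrt{\Lambda_N(\ell)}\big]\le\Pr(\mathcal G^c)+\tfrac12\mathbb E[\mathbf 1_{\mathcal G}W].$$
We have $-W\le1+S$, and (12) gives $\mathbb EW\le(1+e^2)H\epsilon$. Hence
$$\mathbb E[\mathbf 1_{\mathcal G}W]\le\mathbb EW+\Pr(\mathcal G^c)+\mathbb ES=O(\Delta),$$
and so $\mathbb E\mathfrak h=O(\Delta)$.

Next, let $f(s)=\mathrm{TV}(\pi^*(\cdot|s),\pi_N(\cdot|s))$. Unrolling (3) over the last block gives
$$\mathrm{KL}(\pi^*(\cdot|s)\|\pi_N(\cdot|s))\le e^{-L}B+\sum_{k=n_1}^{N-1}w_{k,N}\,\epsilon_k(s).$$
Since $t_\ell=n_1$, applying (11) with $j=\ell$ and then (8) shows that $\mathbb E[\mathbf 1_{\mathcal G}\epsilon_k(s_\ell)]\le e^2\epsilon$ for these $k$. By Pinsker's inequality,
$$\mathbb Ef(s_\ell)\le\Pr(\mathcal G^c)+\sqrt{(1+e^2)\epsilon/2}.$$
Finally, $dP\le2\,dP^*+2(\sqrt{dP}-\sqrt{dP^*})^2$ implies
$$\mathbb E_{d_{\pi_N}}f\le2\,\mathbb E_{d_{\pi^*}}f+4\mathfrak h.$$
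By Lemma 1, the normalized gap is at most $\mu\,\mathbb E_{d_{\pi_N}}f$. Taking expectations proves (b). ∎

### B.2 Proof of Corollary 2

Let $\hat\theta_n=\theta_n+(\theta_{n+1}-\theta_n)/\eta_n$, which need not lie in $\Theta$. Then (3) holds with $\hat\pi_n=\pi_{\hat\theta_n}$. Choose $\theta^\circ$ for $\theta=\theta_n$. By (4),
$$\nabla l_n(\theta_n)=F_n(\theta_n-\theta^\circ)+\mathbb E_{d_{\pi_n}}\big[\Phi^\top G(\Phi\theta_n)(\Phi\theta^\circ-z^*)\big].$$
By Cauchy–Schwarz, the last term has $F_n^{-1}$-norm at most $\sqrt{\epsilon_{\rm class}}$.

Put $\xi_n=\|g_n-\nabla l_n(\theta_n)\|_{F_n^{-1}}$. In the $F_n$-norm, the unconstrained step is within $\eta_n(\sqrt{\epsilon_{\rm class}}+\xi_n)$ of the point $(1-\eta_n)\theta_n+\eta_n\theta^\circ\in\Theta$. Update (1) projects that step onto $\Theta$ in the same norm, which cannot increase this distance. Thus
$$\|\hat\theta_n-\theta^\circ\|_{F_n}\le\sqrt{\epsilon_{\rm class}}+\xi_n,\qquad\|\Phi\hat\theta_n-z^*\|_{\theta_n}\le2\sqrt{\epsilon_{\rm class}}+\xi_n.$$
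By Taylor's theorem for $\psi$,
$$\mathbb E_{d_{\pi_n}}\mathrm{KL}(\pi^*\|\hat\pi_n)\le\frac\rho2\|\Phi\hat\theta_n-z^*\|_{\theta_n}^2\le\rho(4\epsilon_{\rm class}+\xi_n^2).$$
Taking expectations gives the hypothesis of Theorem 2.

It remains to check the stated softmax value of $\rho$. The quantity $x^\top G(z)x$ is the variance under $p_z$ of the entries of $(x,0)$. If these entries span an interval of length $r$, the variance is at most $r^2/4$. It is at least $p_{\min}r^2/2$ when all probabilities are at least $p_{\min}$. ∎

### B.3 Proof of Theorem 3

We use scalar Gaussian actions and write $g_n=F_n(\theta_n-r_n)$. All targets $r_n$ below lie in $\Theta$, so (1) becomes
$$\theta_{n+1}=(1-\eta_n)\theta_n+\eta_nr_n.$$
The gradient is exact when $r_n$ is the least-squares fit to $z^*$ under $d_{\pi_n}$. When $z^*=0$, we have $\epsilon_{\rm class}=0$, and the squared gradient error is $\|r_n\|_{F_n}^2$.

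Let $\tau_n=\sum_{k<n}\eta_k$. We repeatedly use $1-\eta\ge4^{-\eta}$ for $\eta\in[0,\frac12]$. In particular, $\gamma^h\ge4^{-h/H}$.

**The first term.** Take $\Phi=1$, $z^*=0$, $\Theta=[0,1]$, and $\theta_1=r_n=\sqrt\epsilon$. The state records the time and the sum of the first $h=\lfloor H\rfloor$ actions. From then on, the cost is one if this sum is positive. All other costs are zero. The normalized gap is
$$\gamma^h\Pr\big(0<\mathcal N(0,1)\le\sqrt{h\epsilon}\big)=\Omega(\sqrt{H\epsilon}).$$

**Gates.** Let $m$ be the largest integer with $32\cdot256^m\le B$, and set
$$b=4^m,\qquad R=8b^2,\qquad\nu=e^{-b^2/2}.$$
We have $B\ge1/\epsilon\ge H^2$ and $b^2=\Theta(\sqrt B)$. For large $H_0$ this gives
$$m=\Theta(L),\qquad1\le m\le\lfloor H\rfloor,\qquad R^2/2\le B,\qquad R^2\nu\le\epsilon/4.$$

A *gate* with threshold $b'\ge4$ is a state with an indicator feature and its own parameter $x\in[0,R]$. The learner's mean action there is $x$, and the expert's is zero. The process passes the gate if the action is at most $b'$, and otherwise falls into an absorbing sink. A *chain* is a sequence of gates that ends in an absorbing goal. The cost is zero at the goal and one elsewhere. The sink and the goal have $\Phi=0$ and $z^*=0$.

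The expert fails a gate with probability at most $e^{-b'^2/2}$. Call a gate *closed* if $x\ge2b'$. The learner passes a closed gate with probability at most $e^{-b'^2/2}$, and it passes no gate more often than the expert. So if a chain contains a closed gate, the learner completes it with at most half the expert's probability. All mean actions lie in $[0,R]$, so the bound $B$ holds.

**The second term.** Let $h=\lfloor H\rfloor$. For $1\le j\le h$, define
$$m_j=\min\{j,m\},\qquad b_j=4^{m_j},\qquad R_j=8b_j^2.$$
Let $A_j=\sum_{i<j}m_i$ and $T=A_{h+1}$, so that $T\ge hm/2$. Take $T$ separate chains, indexed by $i=0,\dots,T-1$, each with thresholds $b_1,\dots,b_h$. The process starts in each chain with probability $\omega\le1/T$, and otherwise in the sink.

Define the *age* of chain $i$ at iteration $n$ as $\tau_n-\tau+i$. The target of its $j$th gate is $R_j$ when the age lies in $[A_j-1,A_j)$, and zero otherwise. Start with all parameters at zero. We may assume $\tau\ge T$, so that all initial ages are at most $-1$. If $\tau<T$, prepend steps of size $\frac12$ and take the point they reach as $\theta_1$.

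The steps taken with target $R_j$ have total size at least $\frac12$. They raise the parameter to at least $(1-e^{-1/2})R_j\ge R_j/4$. At all iterations with age in $[A_j,A_{j+1}]$, the parameter is therefore at least $4^{-m_j}R_j/4=2b_j$, and gate $j$ is closed. Consequently, every chain has a closed gate at iteration $N$. Also, gate $j+1$ has a nonzero target only while gate $j$ is closed.

The ages differ by nonzero integers, so for each $j$ at most one chain has a nonzero target at gate $j$. Hence
$$\|r_n\|_{F_n}^2\le\frac\omega H\Big(R_1^2+\sum_{j<h}R_{j+1}^2e^{-b_j^2/2}\Big)\le\frac{C_1\omega}H$$
for an absolute constant $C_1$. Here the terms with $j<m$ belong to the convergent series $\sum_j64\cdot256^{j+1}e^{-16^j/2}$, and the others sum to at most $hR^2\nu\le1$.

Choose $\omega=\min\{1/T,\ H\epsilon/C_1\}$, so that $\epsilon_{\rm grad}\le\epsilon$. The expert completes a chain with probability at least $1-\sum_je^{-b_j^2/2}\ge\frac12$. The normalized gap is thus at least
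$$\tfrac14\,\omega T\gamma^h=\Omega\big(\min\{1,LH^2\epsilon\}\big).$$

**The third term.** Take one chain of $h=\lfloor\tau/m\rfloor+1$ gates, all with threshold $b$. For each $j$, add a state that shares the feature of gate $j$, has expert mean $R$, and leads to the sink. The process starts at this state with probability $\gamma^{j-1}\nu$. It starts at the first gate with the remaining probability, which is at least $1-H\nu\ge\frac12$. Taking $\theta^\circ=0$ shows that $\epsilon_{\rm class}\le R^2\nu\le\epsilon/4$.

Use exact gradients, and start all parameters at $R$. If $\pi_n$ reaches gate $j$ with probability $P_{n,j}$, the least-squares target of that gate is
$$\frac{R\nu}{\nu+P_{n,j}}\in[0,R].$$
This is at least $R/2$ whenever gate $j-1$ is closed.

We claim that gate $j$ is closed whenever $\tau_n\le jm$. For $j=1$, its parameter is at least $4^{-m}R\ge2b$. Suppose the claim holds for $j-1$. Then the parameter of gate $j$ is at least $R/2$ up to and including the first iteration with $\tau_n>(j-1)m$. After that, it remains at least $4^{-m}R/2\ge2b$ as long as $\tau_n\le jm$. This proves the claim.

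In particular, gate $h$ is closed at iteration $N$. Since $1-\nu\ge\gamma$, the normalized gap is at least
$$\tfrac14(1-\nu)^h\gamma^h\ge\tfrac14\,4^{-2h/H}\ge c_0\,e^{-C_0\tau/(LH)}.\qquad∎$$
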